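# A Short Proof of the Generalization Bound for Self-Distillation in Further Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation can regularize the further pre-training of a model before it is fine-tuned. Lee et al. (2023) support this with a generalization bound for a linear model on fixed features, in which the complexity term strictly decreases with every round of distillation. Their proof follows both training stages through the singular value decomposition of a Kronecker product and then invokes a vector-contraction inequality. We give a short proof that needs neither. The monotonicity comes from two commuting matrices, and the complexity estimate comes from completing a square in each row of the weight matrix. The only result we quote is the textbook Rademacher generalization bound. The constant is explicit, and the assumptions of full rank and over-parameterization are not needed.

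## 1 Introduction

A pre-trained model is often adapted to a new domain by continuing its pre-training on unlabeled target data and then fine-tuning it. However, the additional stage can overfit. Lee et al. (2023) address this by distilling the further pre-trained model into a student before fine-tuning. Their main theorem (Theorem 1) bounds the generalization gap of a simplified model by a quantity that strictly decreases in the number $t$ of distillation rounds.

The original proof has three parts. It computes the distilled weights in a basis of singular vectors, solves the fine-tuning flow in that basis, and estimates a Rademacher complexity through the vector-contraction inequality of Maurer (2016). That inequality rests in turn on a Khintchine-type inequality.

We replace these parts with two observations. First, a round of distillation multiplies the weights by a strict contraction that commutes with the linear part of fine-tuning. Second, the squared loss and the squared norm are both sums over the rows of the weight matrix. Once the norm constraint is written as a penalty, the rows can be treated separately.

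This note makes three contributions:

- We prove Theorem 1 of Lee et al. (2023) from two lemmas of a few lines each, with $c=4\sqrt M$ and an explicit decreasing function.
- We obtain their companion result on the distance to the initial weights (Theorem 2) from the first lemma.
- We show that the second lemma also removes the output dimension from the bound. This extension is not needed for the main proof.

## 2 Related Work

**Self-Distillation.** Mobahi et al. (2020) show that repeated self-distillation in kernel regression acts through products of shrinkage matrices. Our formula for one round is of this kind, and Lemma 1 of Lee et al. (2023) gives it in coordinates. Later studies of self-distilled regression include Borup & Andersen (2021), Pareek et al. (2024) and Dang et al. (2026). These concern the distilled estimator itself, whereas the theorem here concerns the model after fine-tuning. We know of no earlier proof of it other than the original. From the original we keep the plan of bounding the Rademacher complexity of the set of reachable weights through their norm.

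**Rademacher Complexity.** The passage from Rademacher complexity to generalization is classical (Bartlett & Mendelson, 2002; Mohri et al., 2018), as is scalar contraction (Ledoux & Talagrand, 1991). The exchange argument in our Lemma 2 is due to Meir & Zhang (2003), and Maurer (2016) extends it to vector-valued classes. Trading a norm constraint for a penalty is also a known device (Meir & Zhang, 2003; Kakade et al., 2008). We introduce the penalty before contracting, which separates the output coordinates and makes the vector extension unnecessary.

## 3 Method

### 3.1 Preliminaries

**Problem Statement.** Let $s=((x_i,y_i))_{i=1}^n$ be an i.i.d. training set with $y_i\in\mathbb R^p$, and let $\varphi$ be a fixed feature map into $\mathbb R^d$. A weight matrix $W\in\mathbb R^{p\times d}$ has loss $\ell(W,x,y)=\|W\varphi(x)-y\|^2$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write

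$$\varphi_i=\varphi(x_i),\qquad \Phi=[\varphi_1,\dots,\varphi_n],\qquad Y=[y_1,\dots,y_n],\qquad K=\Phi\Phi^\top .$$

**Self-Distillation and Fine-tuning.** Further pre-training returns $W_{0,0}$, which may be any measurable function of $s$. Given $\lambda>0$, round $t\ge1$ of self-distillation returns

$$W_{t,0}=\operatorname*{arg\,min}_W\ \tfrac1n\|(W-W_{t-1,0})\Phi\|^2+\lambda\|W\|^2. \tag{1}$$

Fine-tuning starts at $W_{t,0}$ and follows the gradient flow of $\frac12\|W\Phi-Y\|^2$ up to a fixed time $T<\infty$:

$$\tfrac{d}{d\tau}W_{t,\tau}=Y\Phi^\top-W_{t,\tau}K. \tag{2}$$

**Assumptions.** As in Lee et al. (2023), we assume that $W_{0,0}\neq0$, that $\mathbb E\|\varphi(x)\|\le R$, and that the loss is at most $M$. We need the last bound, at every example $(x,y)$, only for the weights $W_{t,T}$ that training can produce. In place of their conditions $d>n$ and $\operatorname{rank}\Phi=n$, we need only $\Phi\ne0$.

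**The Rademacher Bound.** Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $\delta\in(0,1)$. Let $\mathcal F$ be a set of weights that does not depend on $s$ and on which $0\le\ell\le M$. By Mohri et al. (2018, Theorem 3.3), with probability at least $1-\delta/2$, every $W\in\mathcal F$ satisfies

$$\mathbb E_{x,y}\,\ell(W,x,y)\le\frac1n\sum_{i=1}^n\ell(W,x_i,y_i)+\frac2n\,\mathbb E_{s,\xi}\sup_{W'\in\mathcal F}\sum_{i=1}^n\xi_i\,\ell(W',x_i,y_i)+M\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{3}$$

The original proof quotes the same general fact. The supremum is measurable because $\ell$ is continuous in $W$ and $\mathcal F$ has a countable dense subset.

### 3.2 Separating the Labels from the Teacher

Let $V$ be the result of running (2) from the zero matrix, and let $D_t$ be the rest of the final weight:

$$V=Y\Phi^\top\int_0^Te^{-\tau K}\,d\tau,\qquad W_{t,T}=V+D_t .$$

Only $D_t$ depends on the teacher and on $t$.

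Fix any set $\mathcal S$ of training sets that has probability at least $1-\delta/2$ and on which $\|\Phi\|+\|Y\|+\|W_{0,0}\|$ is bounded. Such a set always exists: take a large enough sublevel set of this sum. Define the deterministic quantities

$$\alpha=\sup_{s\in\mathcal S}\|V\|,\qquad \beta_t=\sup_{s\in\mathcal S}\|D_t\|,\qquad \rho=\sup_{s\in\mathcal S}\frac{\|\Phi\|^2}{\|\Phi\|^2+n\lambda},\qquad r=\frac{\mathbb E\|\Phi\|}{\sqrt n}.$$

Then $0<\rho<1$, and $\alpha<\infty$ because $\|V\|\le T\|Y\|\|\Phi\|$. Also $0<r<\infty$, because $0<\|\Phi\|\le\sum_i\|\varphi_i\|$.

## 4 Theoretical Analysis

The original theorem asserts that inequality (4) below holds for some constant $c$ depending only on $M$ and some strictly decreasing $\zeta$. A very large $\zeta$ would satisfy this trivially, so we give $\zeta$ explicitly and compare it with the original choice. All proofs are in Appendix A.

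**Theorem 1.** *Let $c=4\sqrt M$ and*

$$\zeta(t)=\frac{r}{2R}\,(\alpha+\rho^t\beta_0),\qquad \zeta_*(t)=\frac{r}{2R}\,(\alpha+\beta_t).$$

*The function $\zeta$ is finite and strictly decreasing on $\mathbb N_0$. For each $t\in\mathbb N_0$, with probability at least $1-\delta$,*

$$\mathbb E_{x,y}\,\ell(W_{t,T},x,y)\le\frac1n\sum_{i=1}^n\ell(W_{t,T},x_i,y_i)+\zeta(t)\sqrt{\frac{4c^2R^2p}{n}}+M\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{4}$$

*Moreover, $\zeta_*\le\zeta$, and (4) holds with $\zeta_*$ in place of $\zeta$. The function $\zeta_*$ is also strictly decreasing provided $W_{0,0}\Phi\ne0$ for some $s\in\mathcal S$.*

**Comparison with the Original Bound.** In our notation, the function constructed by Lee et al. (2023) is

$$\bar\zeta(t)=\sup_{s\in\mathcal S}\big(\|V\|^2+\|D_t\|^2\big)^{1/2}\ \ge\ \tfrac12(\alpha+\beta_t).$$

Their statement assumes $\mathbb E\|\varphi(x)\|\le R$, but their complexity estimate uses $\mathbb E\|\varphi(x)\|^2\le R^2$. Theorem 1 holds under the stated assumption. Under the stronger one, Jensen's inequality gives $r\le R$ and hence $\zeta_*\le\bar\zeta$. So Theorem 1 also yields (4) with their own function.

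Our formulation repairs three further details of the original argument.

- It bounds $\|W_{t,T}\|^2$ by $\|V\|^2+\|D_t\|^2$, which omits a cross term. We use the triangle inequality.
- It passes strict monotonicity through a supremum over $\mathcal S$, which need not preserve it. We use the uniform factor $\rho<1$.
- It lets $\mathcal S$ have probability $1-\delta$, for which the union bound gives only $1-3\delta/2$. We use $1-\delta/2$. The set $\mathcal S$ does not occur in the original statement, and Appendix B shows that some such correction is necessary.

The next theorem shows that distillation also reduces a tight upper bound on the distance to the weight $W_{\rm init}$ from before further pre-training. Let $\Pi$ be the orthogonal projection onto the column space of $\Phi$.

**Theorem 2.** *Fix $s$ and $W_{0,0}$ with $W_{0,0}\Phi\neq0$. For $W_{\rm init}\in\mathbb R^{p\times d}$, let $\psi(t)=\|D_t\|+\|W_{\rm init}-V\|$. Then:*

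1. *$\|W_{\rm init}-W_{t,T}\|=\psi(t)$ for all $t$ when $W_{\rm init}=V$;*
2. *$\|W_{\rm init}-W_{t,T}\|\le\psi(t)$ for all $t$ and all $W_{\rm init}$;*
3. *$\psi$ is strictly decreasing;*
4. *$\psi(t)=\sqrt{\psi_1(t)+\mathbf 1\{t=0\}\mathcal B}+\|W_{\rm init}-V\|$, where $\psi_1$ is strictly decreasing and $\mathcal B=\|W_{0,0}(I-\Pi)\|^2$.*

These are the four conclusions of Theorem 2 of Lee et al. (2023), with $G_1=0$ and $G_2=\|W_{\rm init}-V\|$. As in their proof, $G_2$ depends on $W_{\rm init}$. For this theorem, their hypothesis $W_{0,0}\ne0$ has to be strengthened to $W_{0,0}\Phi\ne0$. Otherwise $W_{1,T}=W_{2,T}=V$, and a bound attained at $t=1$ cannot be smaller at $t=2$.

## 5 Conclusion

We gave a short proof of the generalization bound for self-distillation followed by fine-tuning. Each round shrinks the teacher's share of the final weight by a factor below one, and a row-by-row estimate turns the resulting norm bound into a generalization bound. As in the original theorem, it is the complexity term that decreases. No claim is made about the training loss.

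# Appendix

## A Proofs

We begin with one lemma on the training dynamics and one on scalar predictors.

**Lemma 1.** *Let $A=K(K+n\lambda I)^{-1}$. Then $D_t=W_{0,0}\,e^{-TK}A^t$. Consequently,*

$$0<\|D_0\|\le\|W_{0,0}\|,\qquad \|D_{t+1}\|\le\frac{\|\Phi\|^2}{\|\Phi\|^2+n\lambda}\,\|D_t\|.$$

*If $W_{0,0}\Phi\ne0$, then $D_t\ne0$ for all $t$.*

*Proof.* The minimizer in (1) solves $(W-W_{t-1,0})K+n\lambda W=0$, so $W_{t,0}=W_{t-1,0}A=W_{0,0}A^t$. The difference of two solutions of (2) solves $\dot D=-DK$, so $D_t=W_{t,0}\,e^{-TK}$. The formula follows because $A$ commutes with $e^{-TK}$.

The symmetric matrix $e^{-TK}$ has eigenvalues in $(0,1]$. The symmetric matrix $A$ has eigenvalues $\kappa/(\kappa+n\lambda)$ with $0\le\kappa\le\operatorname{tr}K=\|\Phi\|^2$. This gives the inequalities.

If $W_{0,0}\Phi\ne0$, then $W_{0,0}v\ne0$ for some eigenvector $v$ of $K$ with positive eigenvalue, since these span the column space of $\Phi$. Each $D_tv$ is a positive multiple of $W_{0,0}v$. ∎

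**Lemma 2.** *If $h_1,\dots,h_n:\mathbb R\to\mathbb R$ are $L$-Lipschitz and $\mu>0$, then*

$$\mathbb E_\xi\sup_{u\in\mathbb R^d}\Big\{\sum_{i=1}^n\xi_ih_i(u^\top\varphi_i)-\mu\|u\|^2\Big\}\le\frac{L^2\|\Phi\|^2}{4\mu}.$$

*Proof.* The penalty makes every supremum finite. Fix all signs except $\xi_j$, and let $Q(u)$ collect the terms in braces that do not contain $\xi_j$. The average over $\xi_j$ is

$$\tfrac12\sup_{u,v}\big\{Q(u)+Q(v)+h_j(u^\top\varphi_j)-h_j(v^\top\varphi_j)\big\}\le\tfrac12\sup_{u,v}\big\{Q(u)+Q(v)+L\,|u^\top\varphi_j-v^\top\varphi_j|\big\}.$$

By symmetry in $u$ and $v$, the absolute value can be dropped. The right side is then the same average with $h_j$ replaced by $a\mapsto La$. Making this replacement for $j=1,\dots,n$ and completing the square bounds the expectation by

$$\mathbb E_\xi\sup_u\Big\{L\,u^\top\sum_i\xi_i\varphi_i-\mu\|u\|^2\Big\}=\frac{L^2}{4\mu}\,\mathbb E_\xi\Big\|\sum_i\xi_i\varphi_i\Big\|^2=\frac{L^2\|\Phi\|^2}{4\mu}.\qquad∎$$

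### A.1 Proof of Theorem 1

*Proof.* Lemma 1 gives $0<\beta_0<\infty$ and $\beta_{t+1}\le\rho\beta_t$. It also gives $\beta_t>0$ for all $t$ if $W_{0,0}\Phi\neq0$ for some $s\in\mathcal S$. Since $0<\rho<1$, this proves that $\zeta_*\le\zeta<\infty$, along with both monotonicity claims.

It remains to prove (4) with $\zeta_*$. Let $\mathcal F=\{W_{t,T}(s'):s'\in\mathcal S\}$ and $B=\alpha+\beta_t$. The set $\mathcal F$ is deterministic, and its members have norm at most $B$.

Fix any training set $s$. The functions $h_{ik}(a)=\min\{(a-y_{ik})^2,M\}$ are $2\sqrt M$-Lipschitz. If $W\in\mathcal F$ has rows $w_1^\top,\dots,w_p^\top$, then $\ell(W,x_i,y_i)=\sum_kh_{ik}(w_k^\top\varphi_i)$, because the loss is at most $M$. Adding $\mu(B^2-\sum_k\|w_k\|^2)\ge0$ and maximizing over each row separately gives, for every $\mu>0$,

$$\sum_i\xi_i\,\ell(W,x_i,y_i)\le\mu B^2+\sum_{k=1}^p\,\sup_u\Big\{\sum_i\xi_ih_{ik}(u^\top\varphi_i)-\mu\|u\|^2\Big\}.$$

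The right side does not depend on $W$, so Lemma 2 yields

$$\mathbb E_\xi\sup_{W\in\mathcal F}\sum_i\xi_i\,\ell(W,x_i,y_i)\le\inf_{\mu>0}\Big\{\mu B^2+\frac{pM\|\Phi\|^2}{\mu}\Big\}=2B\sqrt{pM}\,\|\Phi\|. \tag{5}$$

Averaging over $s$, the middle term on the right of (3) is at most

$$4Br\sqrt{\frac{pM}{n}}=\zeta_*(t)\sqrt{\frac{4c^2R^2p}{n}}.$$

With probability at least $1-\delta$, inequality (3) holds on $\mathcal F$ and $s\in\mathcal S$. On this event $W_{t,T}\in\mathcal F$, which proves (4). ∎

### A.2 Proof of Theorem 2

*Proof.* Parts 1 and 2 follow from $W_{t,T}=V+D_t$, and part 3 follows from Lemma 1.

For part 4, note that $K\Pi=\Pi K=K$. The formula in Lemma 1 therefore gives $D_t(I-\Pi)=\mathbf 1\{t=0\}W_{0,0}(I-\Pi)$, and so

$$\|D_t\|^2=\|D_t\Pi\|^2+\mathbf 1\{t=0\}\mathcal B.$$

Put $\psi_1(t)=\|D_t\Pi\|^2$. We have $D_t\Pi=(W_{0,0}\Pi)e^{-TK}A^t$ and $W_{0,0}\Pi\Phi=W_{0,0}\Phi\ne0$. Lemma 1, applied to the teacher $W_{0,0}\Pi$, shows that $\psi_1$ is strictly decreasing. ∎

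## B Additional Results

Neither result in this section is used above.

**Removing the Output Dimension.** *Theorem 1 remains true with $p$ replaced by $\pi/2$ in (4).* For general Lipschitz losses, no dimension-free Rademacher bound of this order holds (Magen & Shamir, 2023).

*Proof.* The exchange step in Lemma 2 uses neither the linearity of $u\mapsto u^\top\varphi_j$ nor the form of $Q$, provided the suprema are finite. Apply it on $\mathcal F$ to the maps $W\mapsto\|W\varphi_i-y_i\|$, with $h_i(a)=\min\{a^2,M\}$ and no penalty. This bounds the left side of (5) by

$$2\sqrt M\;\mathbb E_\xi\sup_{W\in\mathcal F}\sum_i\xi_i\|W\varphi_i-y_i\|.$$

Let $g$ be a standard Gaussian vector in $\mathbb R^p$. Then $\|v\|=\sqrt{\pi/2}\;\mathbb E|g^\top v|$, an identity also used by Maurer (2016), and $\mathbb E\|W^\top g\|^2=\|W\|^2\le B^2$. Taking $u=W^\top g$ gives

$$\sum_i\xi_i\|W\varphi_i-y_i\|\le\sqrt{\frac\pi2}\,\Big(\mu B^2+\mathbb E_g\sup_u\Big\{\sum_i\xi_i\,|u^\top\varphi_i-g^\top y_i|-\mu\|u\|^2\Big\}\Big).$$

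Apply Lemma 2 with $L=1$ for each $g$, and minimize over $\mu$. The result is (5) with $\pi/2$ in place of $p$. The rest of the proof is unchanged. ∎

**The Probability of $\mathcal S$.** *If $\mathcal S$ has probability only $1-\delta$, then (4) with $\bar\zeta$ can fail with probability greater than $\delta$, whatever the constant $c$.*

*Proof.* Take $n=p=1$, $d=20$, $t=0$ and $\delta=1/2$. Let $x$ be uniform on $\{1,\dots,20\}$, and set $y=\mathbf 1\{x\ne1\}$ and $\varphi(x)=\varepsilon e_x$, with $R=\varepsilon\in(0,1)$. Let $\mathcal S=\{x_1\le10\}$. Put $W_{0,0}=e_{x_1}^\top$ on $\mathcal S$ and $W_{0,0}=e_{x_1}^\top/\varepsilon$ off $\mathcal S$.

The trained model predicts $0$ at every $x\ne x_1$. At $x_1$ it predicts $y_1+(a-y_1)e^{-\varepsilon^2T}$, where $a=\varepsilon$ on $\mathcal S$ and $a=1$ off $\mathcal S$. All predictions lie in $[0,1]$, so we may take $M=1$.

As $\varepsilon\to0$, the generalization gap tends to $0.95$ when $x_1=1$, and it equals $0.9$ when $x_1>10$. Since $\bar\zeta(0)$ stays bounded, the gap allowed by (4) tends to $\sqrt{\ln2}<0.84$. For small $\varepsilon$, the inequality therefore fails with probability at least $11/20>\delta$. ∎
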